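# Which integers are Lyapunov ranks?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlitzky proved that the Lyapunov rank of a proper cone in $\mathbb{R}^n$ is at most $(n^2-n)/2+1$. A lemma of Isaev shows that only the Lorentz cone attains this value, and locates the first gap below it. We determine, for every $n$, all integers that are Lyapunov ranks of proper cones in $\mathbb{R}^n$. They are the sums of triangular numbers taken over an explicit family of partitions. As a consequence, the number of positive integers below Orlitzky's bound that do not occur is $\frac{2\sqrt2}{3}n^{3/2}+O(n^{5/4})$.

## 1 Preliminaries

A closed convex cone $K\subseteq\mathbb{R}^n$ is *proper* if it has interior points and contains no line. Its dual is $K^*=\{s \mid \langle x,s\rangle\ge0 \text{ for all } x\in K\}$. A matrix $L$ is *Lyapunov-like* on $K$ if $\langle Lx,s\rangle=0$ whenever $x\in K$ and $s\in K^*$ are orthogonal. These matrices form a vector space $\mathbf{LL}(K)$, whose dimension $\beta(K)$ is the *Lyapunov rank* of $K$.

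Rudolf, Noyan, Papp, and Alizadeh [13] introduced this number to count the independent bilinear equations that follow from complementary slackness in a cone program. Gowda and Tao [5] identified it as the dimension of the group $\operatorname{Aut}(K)$ of invertible linear maps carrying $K$ onto itself:
$$\mathbf{LL}(K)=\operatorname{Lie}(\operatorname{Aut}(K))=\{L \mid \exp(\theta L)K=K \text{ for all } \theta\in\mathbb{R}\}.$$
We use this description throughout. Write $T(m):=m(m+1)/2$ for the triangular numbers, and $\mathcal L^n_+:=\{(\sigma,y)\in\mathbb{R}\times\mathbb{R}^{n-1} \mid \|y\|\le\sigma\}$ for the Lorentz cone.

**Proposition 1** (Rudolf et al. [13]; Gowda and Tao [5])**.** *The Lyapunov rank of proper cones is invariant under linear isomorphisms and additive over Cartesian products. Moreover, $\beta(\mathcal L^{m+1}_+)=T(m)+1$.*

A *partition* $\lambda$ is a finite, possibly empty, multiset of positive integers, called its parts. Its *size* $|\lambda|$ is the sum of its parts, and its *value* is $T(\lambda):=\sum_{m\in\lambda}T(m)$. We write $d(\lambda)$ for the number of parts equal to one, and $q(\lambda)$ for the number of larger parts.

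If $U$ is a subspace of a Euclidean space, then the orthogonal group $O(U)$ and its Lie algebra $\mathfrak{so}(U)$ are understood to act trivially on $U^\perp$. The *support* of a subalgebra $\mathfrak s\subseteq\mathfrak{so}(E)$ is the span of $\{Lx \mid L\in\mathfrak s,\ x\in E\}$. It is the orthogonal complement of the common kernel of $\mathfrak s$. A nonzero $\mathfrak s$ is *spherical* if the connected group it generates is transitive on the unit sphere of its support.

## 2 Motivation and background results

For proper cones in $\mathbb{R}^n$, the upper bound $n^2-n$ of Gowda and Tao [5] was lowered to $(n-1)^2$ by Orlitzky and Gowda [11], and then to the sharp value $T(n-1)+1$ by Orlitzky [9]. The strongest general result that we know comes from complex geometry. Isaev [7, Lemma 2.1] proves the same sharp bound, and shows for $n\ge3$ that a cone not isomorphic to $\mathcal L^n_+$ has rank at most $T(n-2)+2$.

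More is known for special classes. Gowda and Tao [5] treat polyhedral cones, and Orlitzky and Barbarino [10] compare the ranks of symmetric cones with those of products of Lorentz cones. Cones with an orbit of codimension at most one were classified in dimension three by Hildebrand [6], and in dimension four by Valiakhmetov, Obzherin, Chernov, and Hildebrand [15].

We replace the upper bounds by a complete list of values.

**Definition 1.** A partition $\lambda$, with $d=d(\lambda)$ and $q=q(\lambda)$, is *$n$-admissible* if $d\ge1$ and one of the following holds:

- (A1) $|\lambda|\le n-2$;
- (A2) $|\lambda|=n-1$, and $d\ge2$ or $q=1$;
- (A3) $|\lambda|=n$, and $q\le\max(d,d^2/4)$.

Our main result, Theorem 1, is that the Lyapunov ranks of proper cones in $\mathbb{R}^n$ are exactly the values of the $n$-admissible partitions. The bounds of Orlitzky and Isaev are the values of $(n-1,1)$ and $(n-2,1,1)$.

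Like those authors, we begin with the compact stabilizer of an interior point. We then split off the subspaces on which it contains a full rotation group. These resemble the Hilbert components of a real Banach space studied by Rosenthal [12]. Each contributes a triangular number to the rank, and commutators restrict how the contributions can be combined. A single such plane in $\mathbb{R}^4$ is analyzed in [15, Lemma 6]. What remains of the stabilizer turns out to be too small to create new values. For the converse we mostly use a version of the real Siegel domain construction of Vinberg [16].

Two standard facts are needed.

**Proposition 2** (Faraut and Korányi [3], I.1.8; Bröcker and tom Dieck [2], II.1.7)**.** *If $K$ is proper, then the stabilizer in $\operatorname{Aut}(K)$ of any interior point is compact, and therefore preserves an inner product.*

The second fact concerns real modules of a compact simple Lie algebra $\mathfrak s$. For an orthogonal module $S$, let $z(S)$ be the dimension of the centralizer of $\mathfrak s$ in $\mathfrak{so}(S)$. By Schur's lemma, an irreducible summand of multiplicity $j$ contributes $\mathfrak{so}(j)$, $\mathfrak u(j)$, or $\mathfrak{sp}(j)$ to this centralizer, according as its type is real, complex, or quaternionic.

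**Proposition 3** (Small modules; see [2, Chapter VI], the tables in [8], and [1, 7.13])**.** *The third column below lists real dimensions of irreducible modules on which $\mathfrak s$ is spherical. Every other nontrivial irreducible real module has at least the dimension in the last column, except for the three modules shown in brackets. Those three have real type.*

| $\mathfrak s$ | $\dim\mathfrak s$ | spherical | all others |
|---|---|---|---|
| $\mathfrak{su}(2)$ | 3 | 3, 4 | [5], 7 |
| $\mathfrak{su}(3)$ | 8 | 6 | [8], 12 |
| $\mathfrak{sp}(2)$ | 10 | 5, 8 | [10], 14 |
| $\mathfrak{su}(4)$ | 15 | 6, 8 | 15 |
| $\mathfrak{su}(m)$, $m\ge5$ | $m^2-1$ | $2m$ | $m(m-1)$ |
| $\mathfrak{sp}(m)$, $m\ge3$ | $2m^2+m$ | $4m$ | $2m^2-m-1$ |
| $\mathfrak{so}(7)$ | 21 | 7, 8 | 21 |
| $\mathfrak{so}(8)$ | 28 | 8, 8, 8 | 28 |
| $\mathfrak{so}(9)$ | 36 | 9, 16 | 36 |
| $\mathfrak{so}(m)$, $m\ge10$ | $m(m-1)/2$ | $m$ | $3m$ |
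| $G_2$ | 14 | 7 | 14 |
| $F_4,E_6,E_7,E_8$ | 52, 78, 133, 248 | none | 26, 54, 112, 248 |

Each unbracketed entry $N$ in the last column satisfies $\dim\mathfrak s+3\le N^2/8$, and each bracketed one satisfies $\dim\mathfrak s\le N^2/8$. Hence
$$\dim\mathfrak s+z(S)\le(\dim S)^2/8 \tag{1}$$
for every nontrivial irreducible $S$ on which $\mathfrak s$ is not spherical. This is our only use of the table.

## 3 Main results

Both directions of the proof use the same decomposition. Given an orthogonal sum $\mathbb{R}^n=V_0\oplus U_1\oplus\cdots\oplus U_t$, write points as $(x,y)$, with $x\in V_0$, $y=\sum y_i$, and $y_i\in U_i$. For $a\in V_0$, $\varphi\in V_0^*$, and $v\in U_i$, define
$$X_v^{a,\varphi}(x,y):=\bigl(2\langle v,y_i\rangle a,\ \varphi(x)v\bigr).$$
When $\varphi(a)=0$, this map is nilpotent and
$$\exp(X_v^{a,\varphi})(x,y)=\Bigl(x+\bigl(2\langle v,y_i\rangle+\varphi(x)\|v\|^2\bigr)a,\ y+\varphi(x)v\Bigr). \tag{2}$$

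**Lemma 1.** *Let $K$ be a proper cone invariant under every $O(U_i)$, and let $\mathfrak g=\mathbf{LL}(K)$. Then*
$$\mathfrak g=\mathfrak g_0\oplus\bigoplus_{i\ge1}\mathfrak g_i\oplus\bigoplus_{i<j}\mathfrak g_{ij},$$
*where $\mathfrak g_0$ consists of the elements preserving every summand, and*
$$\mathfrak g_i\subseteq\operatorname{Hom}(U_i,V_0)\oplus\operatorname{Hom}(V_0,U_i),\qquad \mathfrak g_{ij}\subseteq\operatorname{Hom}(U_i,U_j)\oplus\operatorname{Hom}(U_j,U_i).$$
*There are subspaces $W_i\subseteq V_0\oplus V_0^*$ such that $(a,\varphi)\otimes v\mapsto X_v^{a,\varphi}$ is an isomorphism from $W_i\otimes U_i$ onto $\mathfrak g_i$. Both components of a nonzero element of $W_i$ are nonzero.*

*Proof.* Conjugation by the commuting sign changes $y_i\mapsto-y_i$ preserves $\mathfrak g$, and the displayed summands are the joint eigenspaces. The given formula identifies $\operatorname{Hom}(U_i,V_0)\oplus\operatorname{Hom}(V_0,U_i)$ with $(V_0\oplus V_0^*)\otimes U_i$ as an $O(U_i)$-module. Since $U_i$ is irreducible and has only scalar endomorphisms, every submodule has the form $W_i\otimes U_i$.

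If $(a,\varphi)\in W_i$ has a zero component, then $L=X_v^{a,\varphi}$ satisfies $L^2=0$. Thus $w+\theta Lw\in K$ for all $w\in K$ and $\theta\in\mathbb{R}$. As $K$ is proper, $L=0$. ∎

The next two lemmas control the part of a stabilizer that is not made of full rotation groups.

**Lemma 2.** *If a subalgebra $\mathfrak h\subseteq\mathfrak{so}(E)$ has no spherical ideal, then $\dim\mathfrak h\le(\dim E)^2/8$.*

*Proof.* Put $D=\dim E$ and induct on $\dim\mathfrak h$. Recall that $\mathfrak h$ is the direct sum of its center and compact simple ideals, so that an ideal of an ideal is an ideal. If $\mathfrak h$ is abelian and nonzero, its support has even dimension greater than two. Then $D\ge4$ and $\dim\mathfrak h\le D/2\le D^2/8$.

Otherwise choose a simple ideal $\mathfrak s$, not isomorphic to $\mathfrak{su}(2)$ if possible. Its support $S$ is $\mathfrak h$-invariant; put $N=\dim S$. The restriction of $\mathfrak h$ to $S$ is $\mathfrak s\oplus\mathfrak c$, where $\mathfrak c$ centralizes $\mathfrak s$. The kernel of the restriction is an ideal contained in $\mathfrak{so}(S^\perp)$, so by induction
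$$\dim\mathfrak h\le\dim\mathfrak s+\dim\mathfrak c+(D-N)^2/8. \tag{3}$$
It therefore suffices to have $\dim\mathfrak s+\dim\mathfrak c\le N^2/8$. If $S$ is irreducible under $\mathfrak s$, this follows from (1). Assume that $S$ is reducible.

*Case 1: $\mathfrak s\not\cong\mathfrak{su}(2)$.* Every irreducible summand has dimension at least five. We prove (1) for all sums of two or more nontrivial irreducible modules. Start with two summands $S_1,S_2$, of dimensions $N_1\le N_2$.

If they are not isomorphic, then $\dim\mathfrak s+z(S_1)\le\dim\mathfrak{so}(S_1)$ and $z(S_2)\le N_2/2$. Hence
$$\dim\mathfrak s+z(S)\le\frac{N_1(N_1-1)+N_2}{2}\le\frac{N_1N_2}{2}\le\frac{N^2}{8}.$$
If they are isomorphic of real type, the left side is at most $N_1(N_1-1)/2+1$. If they are isomorphic of another type, then $N_1\ge6$ and $\mathfrak s\subseteq\mathfrak{su}(N_1/2)$, so the left side is at most $(N_1^2/4-1)+10$. Both quantities are at most $N_1^2/2=N^2/8$.

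Now add a summand of dimension $N'$ that already occurs $j\ge0$ times. This raises $z$ by at most $4j+3$. It raises $N^2/8$ by at least $(2j+1)N'^2/8$, which is larger because $N'\ge5$. So (1) persists.

*Case 2: every simple ideal is $\mathfrak{su}(2)$.* Here $\dim\mathfrak c\le3\operatorname{rank}\mathfrak c$. A nontrivial irreducible real $\mathfrak{su}(2)$-module has either odd dimension and real type, or dimension divisible by four and quaternionic type. Thus $\operatorname{rank}\mathfrak c\le N/4$. For $N\ge9$ we are done, since $3+3N/4\le N^2/8$.

For $N\le8$, the summands have dimensions $(3,3)$, $(3,4)$, $(3,5)$, or $(4,4)$. The respective centralizers are $\mathfrak{so}(2)$, $\mathfrak{sp}(1)$, $0$, and $\mathfrak{sp}(2)$. The inequality $3+\dim\mathfrak c\le N^2/8$ holds unless $N=8$ and $\mathfrak c\cong\mathfrak{sp}(1)\oplus\mathfrak{sp}(1)\subseteq\mathfrak{sp}(2)$. In that event each factor of $\mathfrak c$ is supported on one quaternionic line of $S\cong\mathbb H^2$, and is spherical. Consequently $E\ne S$, so $D\ge9$, and (3) gives $\dim\mathfrak h\le9+(D-8)^2/8\le D^2/8$. ∎

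Let $\tau(x)$ be the least size of a partition with value $x$, and put $\mathcal X_N:=\{x\in\mathbb Z_{\ge0} \mid \tau(x)\le N\}$. For $x=0,\dots,5$ we have $\tau(x)=0,1,2,2,3,4$. Adding parts equal to three shows that $\tau(y)\le(y+3)/2$ for all $y$. Every $x$ can be written as $T(m)+y$ with $0\le y\le m$, and then
$$\tau(x)\le m+\tau(y)\le m+(y+3)/2. \tag{4}$$

**Lemma 3.** *Let $k\ge5$ and $1\le\rho\le k+(k-1)^2/8$ be integers. Then $\rho-1$ or $\rho-2$ belongs to $\mathcal X_{k-3}$, unless $(k,\rho)$ is one of*
$$(5,6),\quad(5,7),\quad(6,9),\quad(7,10),\quad(8,14).$$

*Proof.* For $k\le12$, use the following table. Its last row is obtained by subtracting triangular numbers greedily, except that we write $20=T(4)+T(4)$.

| $k$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| largest $\rho$ | 7 | 9 | 11 | 14 | 17 | 20 | 23 | 27 |
| $\mathcal X_{k-3}$ contains | 0–3 | 0–4, 6 | 0–7, 10 | 0–11 | 0–13, 15 | 0–18 | 0–21 | 0–25 |

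Let $N=k-3\ge10$. We may assume $\rho\ge2$. Write $\rho-2=T(m)+y$ with $0\le y\le m$. If $\rho-2\notin\mathcal X_N$, then (4) gives $2m+y\ge2N-1$, whence $m\ge(2N-1)/3$. Therefore
$$\rho-2\ge T(m)-2m+2N-1\ge\frac{(2N-1)(N+4)}{9}>N+1+\frac{(N+2)^2}{8}.$$
The last inequality is equivalent to $7N^2-52N-140>0$, which holds for $N\ge10$. This contradicts the bound on $\rho$. ∎

We now fix a proper cone $K\subseteq\mathbb{R}^n$ and put $\mathfrak g=\mathbf{LL}(K)$. Choose $\xi\in\operatorname{int}(K)$ whose stabilizer $H$ has the largest possible dimension. By Propositions 1 and 2, we may assume that $H$ consists of orthogonal matrices. Its Lie algebra is $\mathfrak h=\{L\in\mathfrak g \mid L\xi=0\}$. A compact group of automorphisms fixes the barycenter of any interior orbit, so
$$\dim G\le\dim\mathfrak h\quad\text{for every compact subgroup } G\subseteq\operatorname{Aut}(K). \tag{5}$$

A *block* is an $\mathfrak h$-invariant subspace $U$ with $\dim U\ge2$ and $\mathfrak{so}(U)\subseteq\mathfrak h$. An $\mathfrak{so}(U)$-invariant subspace either contains $U$ or is orthogonal to it, so distinct blocks are orthogonal. Let $U_1,\dots,U_t$ be all the blocks, with dimensions $m_1,\dots,m_t$. Let $V_0$ be the orthogonal complement of their sum, and put $k=\dim V_0$. Then $\xi\in V_0$ and
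$$\mathfrak h=\mathfrak h_0\oplus\bigoplus_i\mathfrak{so}(U_i),\qquad \mathfrak h_0\subseteq\mathfrak{so}(V_0).$$
Write $V_0=E\oplus F$, where $E$ is the support of $\mathfrak h_0$ and $F\ni\xi$ is its common kernel in $V_0$.

The algebra $\mathfrak h_0$ has no spherical ideal. Indeed, the support $U\subseteq V_0$ of such an ideal would be $\mathfrak h$-invariant, and the corresponding group would have the same orbits in $\mathbb{R}^n$ as $O(U)$. Then $O(U)\subseteq H$, so $U$ would be a further block.

The same comparison of orbits shows that each $O(U_i)$ preserves $K$, so Lemma 1 applies. Elements of $\mathfrak g_{ij}$ annihilate $\xi$, and thus belong to $\mathfrak h\subseteq\mathfrak g_0$. Hence
$$\mathfrak g_{ij}=0. \tag{6}$$
For the same reason, $(a,\varphi)\mapsto\varphi(\xi)$ is injective on $W_i$. Call the block $U_i$ *active* if $W_i\ne0$. In that case $W_i$ is spanned by a pair $(a_i,\varphi_i)$ with $\varphi_i(\xi)=1$ and $a_i\ne0$, and we abbreviate $X^i_v:=X_v^{a_i,\varphi_i}$.

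Let $p$ be the number of inactive blocks, and put $\delta=\dim(\mathfrak g_0\xi)$. Since $I\in\mathfrak g_0$, we have $1\le\delta\le k$. The space $\mathfrak g\xi$ is the direct sum of $\mathfrak g_0\xi$ and the active blocks. From $\beta(K)=\dim\mathfrak h+\dim(\mathfrak g\xi)$ we obtain
$$\beta(K)=\dim\mathfrak h_0+\delta+\sum_{i\text{ active}}T(m_i)+\sum_{i\text{ inactive}}T(m_i-1). \tag{7}$$

**Lemma 4.** *Let $U_i$ be an active block.*

(a) *If $A$ is the restriction to $V_0$ of an element of $\mathfrak g_0$, then $Aa_i\in\mathbb{R}a_i$ and $\varphi_i\circ A\in\mathbb{R}\varphi_i$. In particular, $a_i\in F$.*

(b) *If $U_j$ is another active block, then $\varphi_i(a_j)=0$.*

(c) *If $U_j$ is another active block, then $(\mathbb{R}a_i,\mathbb{R}\varphi_i)\ne(\mathbb{R}a_j,\mathbb{R}\varphi_j)$.*

(d) *Suppose that $\varphi_i(a_i)\neq0$. Let $\pi_i$ be the projection onto $V_i:=\mathbb{R}a_i\oplus U_i$ along $\ker\varphi_i$ and the other blocks. There are coordinates $(\sigma,y_i)$ on $V_i$, with $(1,0)$ a positive multiple of $a_i$, in which $\Lambda_i:=\{\|y_i\|\le\sigma\}$ satisfies $\pi_i(K)=\Lambda_i\subseteq K$. The connected Lorentz group of $V_i$, acting trivially on $\ker\pi_i$, preserves $K$.*

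*Proof.* (a) Let $L\in\mathfrak g_0$ restrict to $A$ on $V_0$ and to $B$ on $U_i$. Take $v\ne0$ in $U_i$. The commutator $[L,X^i_v]$ lies in $\mathfrak g_i$, so it equals some $X^i_w$. Evaluating at $x\in V_0$ and at $v$ gives
$$\varphi_i(x)Bv-\varphi_i(Ax)v=\varphi_i(x)w,\qquad \|v\|^2Aa_i-\langle v,Bv\rangle a_i=\langle w,v\rangle a_i.$$
These imply the first two claims. Skew-symmetric maps have no nonzero real eigenvalue, so $\mathfrak h_0a_i=0$.

(b) The commutator $[X^i_v,X^j_w]$ lies in $\mathfrak g_{ij}=0$, and it sends $w$ to $2\|w\|^2\varphi_i(a_j)v$.

(c) Suppose otherwise. Then $\varphi_i=\varphi_j=:\varphi$ and $a_j=ca_i$, and (b) gives $\varphi(a_i)=0$. Divide (2) by $\|v\|^2$ and let $\|v\|\to\infty$. This shows that $\varphi(x)a_i\in K$ for every $(x,y)\in K$, and likewise for $a_j$. Taking $x=\xi$ and using properness, we find that $c>0$ and that $\varphi>0$ on $\operatorname{int}(K)$.

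Now apply (2) with $v=-y_i/\varphi(x)$, and then do the same in $U_j$. A point with $\varphi(x)>0$ lies in $\operatorname{int}(K)$ if and only if
$$\left(x-\frac{\|y_i\|^2+c\|y_j\|^2}{\varphi(x)}\,a_i,\ \ y-y_i-y_j\right)$$
does. Thus the orthogonal group of the form $\|y_i\|^2+c\|y_j\|^2$ preserves $K$, contradicting (6).

(d) Put $\kappa=\varphi_i(a_i)$. The space $\mathfrak{so}(U_i)\oplus\mathfrak g_i$ annihilates $\ker\pi_i$, and on $V_i$ it is skew for the form $sa_i+y_i\mapsto\kappa s^2-2\|y_i\|^2$. By dimension, it is the whole orthogonal Lie algebra of this form. If $\kappa<0$, its connected group is compact and is normalized by the identity component of $H$. The product of these two groups violates (5). So $\kappa>0$, and in the coordinate $\sigma=s\sqrt{\kappa/2}$ we obtain the Lorentz group.

Take the boost of rapidity $\theta$ in a unit direction $v\in U_i$, multiply it by $e^{-\theta}$, and let $\theta\to\infty$. The limit maps $K$ into $K$, and is given by
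$$w\longmapsto\tfrac12\bigl(\sigma+\langle v,y_i\rangle\bigr)(1,v),\qquad\text{where }(\sigma,y_i)=\pi_iw.$$
Since $\pi_i\xi=a_i/\kappa$, the choice $w=\xi$ gives $(1,v)\in K$. Hence $\Lambda_i\subseteq K$. Properness now forces $\sigma+\langle v,y_i\rangle\ge0$ for all $w\in K$ and all unit $v$, so $\pi_i(K)\subseteq\Lambda_i$. ∎

These relations are the source of the side conditions in (A2) and (A3).

**Lemma 5.**

(a) *If $\dim F\le2$, then at most two blocks are active.*

(b) *If $p=0$ and $\delta=k$, then $t\le\max(k,k^2/4)$.*

(c) *If $\delta=1$ and $k+p=2$, then $t=1$.*

*Proof.* (a) Suppose that $U_1,U_2,U_3$ are active. By Lemma 4(a) and skew-symmetry, each $\varphi_i$ vanishes on $E$, so we may regard it as a nonzero functional on $F$. The vectors $a_2,a_3\in F$ lie in $\ker\varphi_1$, and hence are proportional. The functionals $\varphi_2,\varphi_3$ vanish at $a_1$, and hence are proportional. This contradicts Lemma 4(c).

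(b) Here $\mathfrak g_0\xi=V_0$ and $\mathfrak g\xi=\mathbb{R}^n$. By averaging, choose $\eta\in\operatorname{int}(K^*)$ fixed by $H$. Then $\eta\in V_0$. Its stabilizer in $\operatorname{Aut}(K^*)=\operatorname{Aut}(K)^T$ is compact, so by (5) it has dimension at most $\dim\mathfrak h$. It follows that $\mathfrak g^T\eta=\mathbb{R}^n$, and therefore $\mathfrak g_0^T\eta=V_0$.

A common eigenvector of $\mathfrak g_0$ in $V_0$ cannot be orthogonal to $\eta$, for it would then be orthogonal to $\mathfrak g_0^T\eta=V_0$. So every joint eigenspace is a line, and the distinct lines among the $\mathbb{R}a_i$ are linearly independent. The same argument with $\xi$ shows that the distinct lines among the $\mathbb{R}\varphi_i$ are linearly independent.

Suppose that $\varphi_i(a_i)\ne0$ for exactly $h$ indices. By Lemma 4(b), each of their lines $\mathbb{R}a_i$ occurs for no other index. Let the remaining indices give $u$ distinct lines $\mathbb{R}a_i$ and $u'$ distinct lines $\mathbb{R}\varphi_i$. These $u'$ independent functionals vanish on all $h+u$ independent lines, so $h+u+u'\le k$. Lemma 4(c) now yields
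$$t\le h+uu'\le h+(k-h)^2/4\le\max(k,k^2/4),$$
where the last step uses convexity in $h\in[0,k]$.

(c) First let $(k,p)=(2,0)$. If $t=0$, then $n=2$ and $\beta(K)=1$. This is impossible, since every proper planar cone is isomorphic to $\mathbb{R}^2_+$. By (a), it remains to exclude $t=2$. If $\varphi_1(a_1)=0$, then $a_1,a_2$ are proportional and so are $\varphi_1,\varphi_2$, contrary to Lemma 4(c). Thus Lemma 4(d) applies to $U_1$, and similarly to $U_2$. We have $\pi_1+\pi_2=I$, so $K=\Lambda_1\oplus\Lambda_2$. But then $\pi_1,\pi_2\in\mathfrak g_0$ and $\delta=2$, a contradiction.

Next let $(k,p)=(1,1)$. By Lemma 4(b), at most one block is active. We must exclude the case in which $U_1$ is active and $U_2$ is inactive. Lemma 4(d) applies to $U_1$. Every interior point $(\sigma,y_1,y_2)$ satisfies $\sigma>\|y_1\|$, and a boost takes any point satisfying this inequality to $(\sqrt{\sigma^2-\|y_1\|^2},0,y_2)$. The section $y_1=0$ of $K$ is a proper $O(U_2)$-invariant cone, so it is $\{\sigma\ge c\|y_2\|\}$ for some $c>0$. Consequently
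$$K=\left\{\sigma\ge\sqrt{\|y_1\|^2+c^2\|y_2\|^2}\right\},$$
which contradicts (6). ∎

**Proposition 4.** *The Lyapunov rank of every proper cone in $\mathbb{R}^n$ is the value of an $n$-admissible partition.*

*Proof.* Let $\nu$ be the partition with a part $m_i$ for each active block and a part $m_i-1$ for each inactive block. Put $\rho=\dim\mathfrak h_0+\delta$. By (7),
$$\beta(K)=\rho+T(\nu),\qquad|\nu|=n-k-p.$$

Suppose first that $\mathfrak h_0=0$. Append $\delta$ ones to $\nu$. The resulting partition $\lambda$ has value $\beta(K)$ and size $n-p-(k-\delta)$.

- If $|\lambda|\le n-2$, then (A1) holds.
- If $|\lambda|=n-1$, then either $d(\lambda)\ge2$, or else $d(\lambda)=\delta=1$ and $k+p=2$. In the latter case Lemma 5(c) gives $q(\lambda)=1$. So (A2) holds.
- If $|\lambda|=n$, then $p=0$, $d(\lambda)=\delta=k$, and $q(\lambda)=t$. So (A3) holds by Lemma 5(b).

Now suppose that $\mathfrak h_0\ne0$. Every nonzero subalgebra of $\mathfrak{so}(3)$ is spherical, so $4\le\dim E\le k-1$. Lemma 2 gives
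$$\rho\le k+(\dim E)^2/8, \tag{8}$$
and Lemma 3 applies. Outside its five exceptions, there is a partition $\mu$ with $|\mu|\le k-3$ and with value $\rho-1$ or $\rho-2$. Join $\mu$ to $\nu$ and append one or two ones, respectively. The result has value $\beta(K)$ and satisfies (A1) or (A2).

The exception $(k,\rho)=(5,7)$ cannot occur. It would force $\dim E=4$ and $\dim\mathfrak h_0=2$, making $\mathfrak h_0$ a Cartan subalgebra of $\mathfrak{so}(4)$. Such an algebra contains the generator of a plane rotation, which spans a spherical ideal.

In the exceptions $(5,6)$, $(6,9)$, $(7,10)$, and $(8,14)$, we have $\dim E\ge4,5,5,7$ respectively, using (8) for the last three. So $\dim F\le2$, and at most two blocks are active by Lemma 5(a). Join to $\nu$ the respective partition
$$(2,1,1,1),\qquad(3,1,1,1),\qquad(3,1,1,1,1),\qquad(4,1,1,1,1),$$
which has size $k$ and value $\rho$. The result $\lambda$ has value $\beta(K)$, size $n-p$, and $d(\lambda)\ge3$. If $p\ge1$, it satisfies (A1) or (A2). If $p=0$, then $q(\lambda)\le3\le d(\lambda)$, so it satisfies (A3). ∎

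For the converse we need cones whose ranks can be computed exactly. Let $C$ be a proper polyhedral cone in $V_0=\mathbb{R}^k$. For each facet, fix one nonzero linear functional that vanishes on it and is nonnegative on $C$. We call these the *facet functionals*. Any three distinct ones are linearly independent, because they span distinct extreme rays of $C^*$.

For $i=1,\dots,t$, choose a space $U_i=\mathbb{R}^{m_i}$ with $m_i\ge1$, a nonzero vector $a_i\in C$, and a facet functional $\varphi_i$. We require the following.

- (S1) $\varphi_i(a_j)=0$ for all $i,j$.
- (S2) If $i\ne j$ and $\varphi_i=\varphi_j$, then $a_i$ and $a_j$ are linearly independent.
- (S3) For each $i$, at least two facet functionals are positive at $a_i$, or $a_i=a_j$ for some $j\ne i$.

On the set where all $\varphi_i(x)>0$, define
$$Z(x,y):=x-\sum_i\frac{\|y_i\|^2}{\varphi_i(x)}\,a_i.$$
Let $\Omega$ be the subset on which $Z(x,y)\in\operatorname{int}(C)$.

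**Proposition 5.** *Under (S1)–(S3), the closure $K$ of $\Omega$ is a proper cone of dimension $k+\sum m_i$, and*
$$\beta(K)=\sum_iT(m_i)+\dim\mathfrak a,\qquad\text{where }\mathfrak a:=\{A\in\mathbf{LL}(C) \mid Aa_i\in\mathbb{R}a_i\text{ for all }i\}.$$

*Proof.* For each facet functional $\ell$, the function $\ell\circ Z$ is concave and positively homogeneous. So $\Omega$ is a nonempty open convex cone. On $K$ we have $x\in C$ and $\ell(a_i)\|y_i\|^2\le\varphi_i(x)\ell(x)$ for all $\ell$ and $i$. Hence $K$ contains no line, and its section $y=0$ is $C$. Each $O(U_i)$ preserves $K$, so it suffices to compute the summands in Lemma 1.

Let $\ell$ be a facet functional different from every $\varphi_j$. By (S1), this includes every $\ell$ that is positive at some $a_j$. Take $w$ in the relative interior of its facet, take any $y$, and set
$$x=w+\sum_j\frac{\|y_j\|^2}{\varphi_j(w)}\,a_j.$$
Then $\varphi_j(x)=\varphi_j(w)>0$ and $Z(x,y)=w$. Near $(x,y)$, the boundary of $K$ is the hypersurface $\ell\circ Z=0$. If $L\in\mathbf{LL}(K)$, then $(\dot x,\dot y):=L(x,y)$ is tangent to it, so
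$$\ell(\dot x)+\sum_j\ell(a_j)\left(\frac{\|y_j\|^2\varphi_j(\dot x)}{\varphi_j(w)^2}-\frac{2\langle y_j,\dot y_j\rangle}{\varphi_j(w)}\right)=0. \tag{9}$$
Any consequence of (9) that is linear in $w$ extends to all $w\in\ker\ell$.

*The summands $\mathfrak g_{ij}$.* Write $\dot y_i=By_j$ and $\dot y_j=B'y_i$. Equation (9) gives
$$\ell(a_i)\varphi_j(w)B+\ell(a_j)\varphi_i(w)B'^T=0\qquad(w\in\ker\ell).$$
If $\varphi_i\ne\varphi_j$, these two functionals are independent on $\ker\ell$. Then $\ell(a_i)B=0$ and $\ell(a_j)B'=0$ for all $\ell$, so $B$ and $B'$ vanish. If $\varphi_i=\varphi_j$, then $\ell(a_i)B+\ell(a_j)B'^T=0$. By (S1), this also holds when $\ell$ is one of the $\varphi$'s, and hence it holds for every linear functional. By (S2), $B$ and $B'$ again vanish. Thus $\mathfrak g_{ij}=0$.

*The summands $\mathfrak g_i$.* By (2), the map $\exp(X_v^{a_i,\varphi_i})$ preserves $Z$ and every $\varphi_j$. So $(a_i,\varphi_i)\in W_i$. Conversely, let $(b,\psi)\in W_i$. Substitute $X_v^{b,\psi}$ into (9), cancel $2\langle v,y_i\rangle$, and compare the constant terms and the coefficients of $\|y_j\|^2$. On $\ker\ell$ we obtain
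$$\ell(b)\,\varphi_i=\ell(a_i)\,\psi,\qquad \ell(a_j)\varphi_j(b)\,\varphi_i=\ell(a_i)\psi(a_j)\,\varphi_j. \tag{10}$$
Fix $\ell$ with $\ell(a_i)>0$. After subtracting a multiple of $(a_i,\varphi_i)$, we may assume that $\ell(b)=0$. The first identity then gives $\psi=\gamma\ell$ for some $\gamma$. By (S3), one of two cases occurs.

- Another facet functional $\ell'$ is positive at $a_i$. The first identity for $\ell'$ puts $\gamma\ell$ in the span of $\varphi_i$ and $\ell'$.
- We have $a_j=a_i$ for some $j\ne i$. Then $\varphi_j\ne\varphi_i$ by (S2), and the second identity puts $\gamma\varphi_j$ in the span of $\varphi_i$ and $\ell$.

In both cases $\gamma=0$, by the independence of three facet functionals. So $\psi=0$, and $b=0$ by Lemma 1. Hence $\dim W_i=1$ and $\dim\mathfrak g_i=m_i$.

*The summand $\mathfrak g_0$.* Write $\dot x=Ax$ and $\dot y_j=B_jy_j$. Restricting to $y=0$ shows that $A\in\mathbf{LL}(C)$. A connected group of automorphisms preserves each of the finitely many facets, so $\ell\circ A=c_\ell\,\ell$ for some scalars $c_\ell$. Equation (9) becomes
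$$B_j+B_j^T=(c_\ell+c_{\varphi_j})I\qquad\text{whenever }\ell(a_j)>0.$$
Thus $c_\ell$ has a single value $\alpha_j$ for all such $\ell$, which means that $Aa_j=\alpha_ja_j$. So $A\in\mathfrak a$, and $A$ determines the symmetric part of every $B_j$.

Conversely, take $A\in\mathfrak a$ and any $B_j$ with these symmetric parts. Their flow multiplies each $\varphi_j$ by a positive scalar and transforms $Z$ into $\exp(\theta A)Z$. It therefore preserves $\Omega$. Hence $\dim\mathfrak g_0=\dim\mathfrak a+\sum_jT(m_j-1)$. Adding the dimensions of the summands proves the formula. ∎

**Theorem 1.** *Let $n\ge1$. An integer is the Lyapunov rank of a proper cone in $\mathbb{R}^n$ if and only if it equals $\sum_{m\in\lambda}m(m+1)/2$ for some $n$-admissible partition $\lambda$.*

*Proof.* Necessity is Proposition 4. Let $\lambda$ be $n$-admissible, with $d=d(\lambda)$ and $q=q(\lambda)$. We construct a proper cone in $\mathbb{R}^n$ of rank $T(\lambda)$.

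*Case (A1).* Delete one part equal to one, and call the other parts $m_1,\dots,m_t$. Put $k=n-\sum m_i\ge3$. Let $C\subseteq\mathbb{R}^k$ be generated by the standard basis vectors $e_1,\dots,e_k$ and by $e_1+\cdots+e_{k-1}-e_k$. It is proper, since the coordinate sum is positive on every generator.

Up to scale, the generators satisfy only one linear relation. It involves all of them and has at least two terms of each sign. So each generator spans an extreme ray, and is therefore an eigenvector of every $A\in\mathbf{LL}(C)$. The relation then forces $\mathbf{LL}(C)=\mathbb{R}I$.

Let all $\varphi_i$ be the functional of one facet. That facet has dimension at least two, so we can choose pairwise independent vectors $a_i$ in its relative interior. Every other facet functional is positive at each $a_i$. Proposition 5 gives a cone of rank $\sum T(m_i)+1=T(\lambda)$.

*Case (A2), with at least three parts.* Here $d\ge2$. Delete two ones, and call the other parts $m_1,\dots,m_t$. Then $t\ge1$ and $\sum m_i=n-3$. Apply Proposition 5 with $C=\mathbb{R}^3_+$, $\varphi_i(x)=x_3$, and $a_i=(1,i,0)$. The space $\mathfrak a$ consists of the matrices $\operatorname{diag}(\alpha,\alpha,\gamma)$, so the rank is $\sum T(m_i)+2=T(\lambda)$.

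*Case (A2), with two parts.* Here $n\ge3$ and $\lambda=(n-2,1)$. Take $K=\{x\in\mathcal L^n_+ \mid x_n\ge0\}$, and put $Q=x_1^2-x_2^2-\cdots-x_n^2$. Any $L\in\mathbf{LL}(K)$ is tangent to an open piece of the irreducible quadric $Q=0$. So the derivative of $Q$ along $L$ is a multiple of $Q$; that is, $L\in\mathbb{R}I\oplus\mathfrak{so}(1,n-1)$. Also, $L$ is tangent to an open piece of the hyperplane $x_n=0$, and therefore preserves it. Thus $L\in\mathbb{R}I\oplus\mathfrak{so}(1,n-2)$. All such maps generate automorphisms of $K$, so $\beta(K)=1+T(n-2)=T(\lambda)$.

*Case (A3).* Let $m_1,\dots,m_q$ be the parts greater than one. If $q\le d$, then Proposition 1 shows that
$$\mathcal L_+^{m_1+1}\times\cdots\times\mathcal L_+^{m_q+1}\times\mathbb{R}_+^{d-q}$$
has dimension $n$ and rank $T(\lambda)$.

If $q>d$, put $u=\lfloor d/2\rfloor$, so that $2u<q\le u(d-u)$. Choose $q$ distinct pairs $(r_i,s_i)$ with $1\le r_i\le u<s_i\le d$, in such a way that each of $1,\dots,u$ occurs at least twice as a first entry. Apply Proposition 5 with $C=\mathbb{R}^d_+$, $a_i=e_{r_i}$, and $\varphi_i(x)=x_{s_i}$. Now $\mathfrak a$ consists of all diagonal matrices, so the rank is $\sum T(m_i)+d=T(\lambda)$. ∎

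In low dimensions the theorem gives the following lists.

| $n$ | Lyapunov ranks of proper cones in $\mathbb{R}^n$ |
|---|---|
| 1 | 1 |
| 2 | 2 |
| 3 | 1–4 |
| 4 | 1–5, 7 |
| 5 | 1–8, 11 |
| 6 | 1–9, 11, 12, 16 |
| 7 | 1–13, 16, 17, 22 |
| 8 | 1–18, 22, 23, 29 |
| 9 | 1–20, 22–24, 29, 30, 37 |
| 10 | 1–26, 29–31, 37, 38, 46 |

We finish by measuring the gaps for large $n$. Related counts of quadratic sums over partitions appear in Gifford, Isaev, and Krantz [4] and in Savitt and Stanley [14].

**Corollary 1.** *The number of integers between $1$ and $(n^2-n)/2+1$ that are not Lyapunov ranks of proper cones in $\mathbb{R}^n$ is*
$$\tfrac{2\sqrt2}{3}\,n^{3/2}+O(n^{5/4}).$$
*The least positive integer that is not such a rank is $n^2/2-\sqrt2\,n^{3/2}+O(n^{5/4})$.*

*Proof.* By Theorem 1, the set of ranks contains $1+\mathcal X_{n-3}$ and is contained in $1+\mathcal X_{n-1}$. It therefore suffices to prove both estimates for the subset $\mathcal X_N$ of $\{0,\dots,T(N)\}$, with $N$ in place of $n$.

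Inequality (4) gives $\tau(x)=O(\sqrt x)$, and a second application gives $\tau(x)\le\sqrt{2x}+O(x^{1/4})$. Hence $\mathcal X_j$ contains every nonnegative integer up to $j^2/2-O(j^{3/2})$.

For $0\le m<N$, put $j=N-m$ and consider the interval $J_m=\{T(m)+y \mid 0\le y\le m\}$. Its element $T(m)+y$ belongs to $\mathcal X_N$ whenever $y\in\mathcal X_j$. So $J_m\subseteq\mathcal X_N$ unless $j=O(\sqrt N)$.

For such $j$ and large $N$, we have $m\ge j$. A partition with value in $J_m$ has no part greater than $m$. If its size is at most $N$, then its value is at most $T(m)+T(j)$, by convexity. The number of elements of $J_m$ missing from $\mathcal X_N$ is consequently
$$\max\bigl(0,\ N-j^2/2+O(N^{3/4})\bigr).$$
Summing over $j=O(\sqrt N)$ gives $\frac{2\sqrt2}{3}N^{3/2}+O(N^{5/4})$. The first interval with a missing element has $j=\sqrt{2N}+O(N^{1/4})$, and all of its elements equal $N^2/2-\sqrt2\,N^{3/2}+O(N^{5/4})$. ∎
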